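# Estimating the distribution of the conditional tail index by inverting a generating function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A heavy-tailed response is observed $r$ times at each of $N$ design points, all observations being independent. The conditional distributions lie in a common Hall class with second order parameter $-\beta<0$ and tail indices in a compact interval. Their scales are arbitrary, and no continuity in the covariate is assumed. For all $N$ and $r$, we determine up to constant factors the minimax Wasserstein risk for estimating the empirical distribution of the $N$ conditional tail indices. It is
$$r^{-\frac{\beta}{2\beta+1}}L^{-\frac{\beta+1}{2\beta+1}},\qquad L=\min\Big\{r,\ \log\big(e+Nr^{-\frac{\beta}{2\beta+1}}\big)\Big\}.$$
As $N$ grows, this decreases from the Hall–Welsh rate for a single index to $1/r$, whatever the value of $\beta$. When $N\ge r$, it is enough to know a compact range for $\beta$. The estimators use the reciprocal of a generating function of exceedance probabilities.

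**Keywords:** Conditional tail index; Heterogeneity; Minimax risk; Wasserstein distance.

**AMS Subject Classifications:** 62G32, 62G05, 62C20.

## 1 Introduction

The accuracy with which one tail index can be estimated is well understood. With $r$ observations and second order parameter $\rho=-\beta$, the best rate is $r^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984; Drees, 1998), and the estimator of Hill (1975) attains it. Not knowing $\beta$ costs a power of $\log\log r$ (Carpentier and Kim, 2015).

When the tail index $\gamma(x)$ depends on a covariate $x$, nonparametric methods pool the responses whose covariates are close (Gardes and Girard, 2008; de Haan and Zhou, 2021). Gardes, Guillou and Schorgen (2012) do so for a fixed design in an arbitrary metric space, by integrating a kernel estimator of the conditional log-quantile over a range of levels. Their model only asks each conditional distribution to be heavy-tailed. Their limit theorem also needs the log-quantile to oscillate very little over the pooled design points. We ask what can be learned about the variation of $\gamma(.)$ without any such condition.

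The question arises whenever many sites each supply a short record. One then wants to know how widely the indices are spread, or how many exceed a critical value; see Papalexiou and Koutsoyiannis (2013) for rainfall. Existing theory treats a common index (Chen *et al.*, 2022; Daouia *et al.*, 2024), the index of the average distribution (Einmahl and He, 2023), groups of equal indices (Wang *et al.*, 2025) or a mixed effects model (Momoki and Yoshida, 2026). We know of no minimax result for the distribution of the indices when no structure links the sites.

We solve this problem, up to constant factors, for $N$ sites with $r$ independent observations each, under a uniform Hall condition. There is a resolution limit. At lower frequencies, the characteristic function of the indices can be estimated with an error that is exponentially small in $\min(r,\log N)$. At frequencies larger by a constant factor, the data are almost useless. We also find the minimax Wasserstein risk for every $N$ and $r$. It is of smaller order than the risk of any histogram of site-by-site estimates when $r\to\infty$ and $Nr^{-\beta/(2\beta+1)}\to\infty$. The gain is logarithmic if $N$ is a power of $r$. If $\log N\ge r$, the risk is of order $1/r$, so that $\beta$ no longer affects the rate.

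The closest results concern populations of binomial parameters (Tian *et al.*, 2017; Vinayak *et al.*, 2019), where there is no nuisance function. We borrow unbiased estimation of polynomials and priors with matching moments from Lepski *et al.* (1999) and Cai and Low (2011), and their combination with localization from Han *et al.* (2018). The difficulty here is that $\gamma(x)$ is a limit along thresholds which a single site almost never reaches. We handle it with the reciprocal of a generating function, a device from renewal theory (Kendall, 1959), and with Lagrange's inversion formula.

Section 2 defines the estimators and Section 3 states the main results. Section 4 treats the case of many sites, and Section 5 makes the comparison with histograms. Section 6 contains the proofs.

## 2 A class of estimators

Let $x_1,\dots,x_N$ be non random points of a metric space, called sites. We observe independent positive variables $Y_{i,j}$, $i\le N$, $j\le r$, where $Y_{i,j}$ has a heavy-tailed survival function $\overline F(.,x_i)$. Its tail index $\gamma(x_i)$ belongs to $I=[\gamma_-,\gamma_+]$, with $0<\gamma_-<\gamma_+$. The targets are
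$$G=\frac1N\sum_{i=1}^N\delta_{\gamma(x_i)}\qquad\text{and}\qquad\phi(u)=\frac1N\sum_{i=1}^Ne^{\mathbf iu\gamma(x_i)},$$
where $\mathbf i^2=-1$. We identify a probability on $I$ with its distribution function. The Wasserstein distance is then $W_1(G,G')=\|G-G'\|_{L^1(I)}$. For two empirical distributions on $N$ points, it is the mean absolute difference between the sorted values.

Let $\beta>0$ be the exponent in condition **(A.1)** below. For a tuning parameter $L\in[1,r]$, put
$$p=(L/r)^{1/(2\beta+1)},\qquad a=p^\beta,\qquad\varepsilon(L)=\frac aL=r^{-\frac\beta{2\beta+1}}L^{-\frac{\beta+1}{2\beta+1}}.\tag{1}$$
Note that $rpa^2=L$. The construction requires $L\le c_0r$. The constants $c_0,C_1,C_2,C_4$ are fixed in Section 6. We work at one site and write $Z=\log Y$.

*A pilot estimator.* Let $\widehat Q(\alpha)$ be the smallest $z$ exceeded by at most a proportion $\alpha$ of the first $\lceil r/2\rceil$ values of $Z$. Put $\tilde z=\widehat Q(p)$, and let $\tilde\gamma$ be the point of $I$ nearest to $\widehat Q(p/e)-\widehat Q(p)$.

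*A generating function.* With the pilot held fixed, define
$$v_0=1,\qquad v_k=\frac{e^k}p\,\mathbb P(Z>\tilde z+k\tilde\gamma)\quad(k\ge1),\qquad V(\zeta)=\sum_{k\ge0}v_k\zeta^k.$$
The first pole $\zeta_0$ of $V$ determines the tail index:
$$\gamma=\psi(\zeta_0),\qquad\text{where}\quad\psi(\zeta)=\frac{\tilde\gamma}{1+\log\zeta}.$$
When the pilot is accurate, the series of $1/V$ converges beyond $\zeta_0$. Its coefficients are polynomials in the $v_k$, so they have unbiased estimators. Put $w=(1-\zeta)V-1$ and $h=1/V-(1-\zeta)$. Both series vanish at $0$, and $h=(\zeta-1)w/(1+w)$. Hence
$$h^j=(\zeta-1)^j\sum_{l\ge j}(-1)^{l-j}\binom{l-1}{j-1}w^l.\tag{2}$$

Let $T=\lceil L/(16C_2+8)\rceil$, so that $T\le L$. From the observations not used by the pilot, form $T$ disjoint blocks of size $\lfloor r/(2L)\rfloor$. Let $\widehat w_l$ be the series $w$ with the probabilities replaced by the frequencies in block $l$. Denoting by $[\,.\,]_T$ the Taylor polynomial of degree $T$ at $0$, set
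$$\widehat H_j=\Big[(\zeta-1)^j\sum_{l=j}^T(-1)^{l-j}\binom{l-1}{j-1}\widehat w_1\cdots\widehat w_l\Big]_T,\qquad\widehat K(\zeta)=\sum_{j=1}^T\frac{\widehat H_j(\zeta)}{j(\zeta-1)^j}.$$

*An integral.* Let $\Gamma$ be the positively oriented circle $|\zeta-1|=2C_1a$, and $\|.\|_\Gamma$ the $L^2$ norm for the uniform probability on $\Gamma$. Put $K^*=\widehat K$ if $\|\widehat K\|_\Gamma\le B:=e^{(2C_2+1)T}$, and $K^*=0$ otherwise. For an entire function $f$, we estimate $f(\gamma)$ by
$$\Lambda f=f(\tilde\gamma)+\frac1{2\pi\mathbf i}\oint_\Gamma(f\circ\psi)'(\zeta)K^*(\zeta)\,d\zeta.\tag{3}$$

This estimator has a very small bias and a large variance, so it is meant to be averaged over the sites. Write $\Lambda_i$ for its version at site $i$. Let $\Phi$ be the distribution function whose density is proportional to $(\sin(z/4)/z)^4$; it is an entire function. We define
$$\widehat\phi(u)=\frac1N\sum_{i=1}^N\Lambda_i\big(e^{\mathbf iu\,\cdot}\big),\qquad\widetilde G(y)=\operatorname{Re}\frac1N\sum_{i=1}^N\Lambda_i\Big(\Phi\Big(\frac{y-\cdot}{C_4\varepsilon(L)}\Big)\Big).\tag{4}$$
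Finally, $\widehat G$ is a probability on $I$ nearest to $\widetilde G$ in $L^1(I)$. For measurability, such minimizers may be taken in a countable dense set, with an arbitrarily small tolerance.

## 3 Main results

Fix $A>0$ and $\beta>0$. Our only condition on the conditional distributions is the following.

**(A.1)** For each site $x$, there are $\gamma(x)\in I$ and $c(x)>0$ such that, for all $y\ge c(x)$,
$$\Big|\Big(\frac y{c(x)}\Big)^{1/\gamma(x)}\overline F(y,x)-1\Big|\le A\Big(\frac y{c(x)}\Big)^{-\beta/\gamma(x)}.$$

This is a Hall condition with a free scale. The index, the scale and the remainder may change arbitrarily from one site to the next. Nothing is assumed below $c(x)$, and densities need not exist.

In what follows, $\sup$ is taken over all choices of $N$ distributions satisfying **(A.1)**, and $\inf$ over all estimators. The positive constants $c,C$, and those implied by $\asymp$, depend only on $(\beta,A,I)$ unless stated otherwise. Put
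$$L_0=\min\{r,\log(e+N)\},\qquad L_1=\min\big\{r,\log\big(e+Nr^{-\beta/(2\beta+1)}\big)\big\}.$$

**Theorem 1.** *Under* **(A.1)**, *the following hold for all $N,r\ge1$.*

*i) There is an estimator $\widehat\phi$ such that, for all $|u|\le c/\varepsilon(L_0)$,*
$$\sup\mathbb E|\widehat\phi(u)-\phi(u)|\le Ce^{-cL_0}.$$

*ii) For each $|u|\ge C/\varepsilon(L_0)$,*
$$\inf_{\check\phi}\sup\mathbb E|\check\phi-\phi(u)|\ge1-e^{-L_0}.$$

The estimator $\check\phi=0$ has error at most $1$, so in case ii) the data bring almost nothing. In this sense, $\varepsilon(L_0)$ is the resolution limit for the population of tail indices.

**Theorem 2.** *Under* **(A.1)**, *for all $N,r\ge1$,*
$$c\,\varepsilon(L_1)\le\inf_{\check G}\sup\mathbb E\,W_1(\check G,G)\le C\,\varepsilon(L_1).$$

There are three regimes.

- If $N\le r^{\beta/(2\beta+1)}$, the risk has the Hall–Welsh order $\varepsilon(1)$.
- For larger $N$, it is divided by $L_1^{(\beta+1)/(2\beta+1)}$. This gain is greater when $\beta$ is small, that is, when a single index is hard to estimate.
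- If $\log N\ge r$, the risk has order $1/r$, and further sites do not improve this order. The proof of this last fact uses the freedom that **(A.1)** leaves to the scale and to the lower part of the distributions.

The upper bounds are attained by the estimators of Section 2, with $L=\min(L_0,c_0r)$ and $L=\min(L_1,c_0r)$ respectively. There are two simple exceptions. A constant estimator suffices when $c_0r<1$, and the histogram of the pilots suffices in the first regime of Theorem 2.

## 4 A particular case

Suppose now that $N\ge r$. Then $L_0/2\le L_1\le L_0$, so both theorems involve the same scale. In this case the second order parameter need not be known.

**Corollary 1.** *Let $0<\beta_1<\beta_2$ and $N\ge r$. There is an estimator $\check G$, depending only on $(\beta_1,\beta_2,A,I)$ and the data, such that for every $\beta\in[\beta_1,\beta_2]$, under* **(A.1)**,
$$\sup\mathbb E\,W_1(\check G,G)\le C\,r^{-\frac\beta{2\beta+1}}L_0^{-\frac{\beta+1}{2\beta+1}},$$
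*where $C$ depends only on $(\beta_1,\beta_2,A,I)$.*

The iterated logarithm paid for adaptation in a single sample thus disappears.

Smooth features of $G$ can be estimated much faster. For an integer $s\ge1$, let $d_s(G,G')$ be the supremum of $|\int f\,d(G-G')|$ over real functions $f$ whose derivatives of orders $0,\dots,s$ are bounded by $1$.

**Corollary 2.** *Under* **(A.1)**, *for each $s$ there is a constant $C_s$ such that, for $N\ge r^{C_s}$,*
$$\inf_{\check G}\sup\mathbb E\,d_s(\check G,G)\asymp\varepsilon(L_0)^s,$$
*with constants that also depend on $s$.*

## 5 A small comparison study

A natural competitor is the histogram of site-by-site estimates. These may be Hill estimators, reduced-bias estimators, or those of Gardes *et al.* (2012) with a bandwidth that isolates each site. Its worst-case risk has a lower bound that does not depend on $N$.

**Proposition 1.** *Let $\check\gamma_i$ be any $I$-valued statistic of the observations at site $i$, and let $\check H=N^{-1}\sum_i\delta_{\check\gamma_i}$. Under* **(A.1)**, *for all $N,r,s\ge1$,*
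$$\sup\mathbb E\,W_1(\check H,G)\ge c\,\varepsilon(1),\qquad\sup\mathbb E\,d_s(\check H,G)\ge c_s\,\varepsilon(1)^2.$$

For $s\ge3$, Corollary 2 therefore improves on every such histogram by a power of $r$, with only polynomially many sites.

The Burr model $\overline F(y,x)=(1+y^{\beta/\gamma(x)})^{-1/\beta}$ satisfies **(A.1)** with $A=1/\beta$. Gardes *et al.* (2012) simulate it with $\beta=1$ and $\beta=0.8$. For the two corresponding classes, the best worst-case orders in $W_1$ are as follows.

| | $\beta=1$ | $\beta=0.8$ |
|---|---|---|
| Histograms, any $N$ | $r^{-1/3}$ | $r^{-4/13}$ |
| All estimators, $N=r$ | $r^{-1/3}(\log r)^{-2/3}$ | $r^{-4/13}(\log r)^{-9/13}$ |
| All estimators, $\log N\asymp\sqrt r$ | $r^{-2/3}$ | $r^{-17/26}$ |
| All estimators, $\log N\ge r$ | $r^{-1}$ | $r^{-1}$ |

For binomial parameters, with $r$ at most a small power of $N$, the optimal order is $(rL_0)^{-1/2}$ (Vinayak *et al.*, 2019). Since
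$$\varepsilon(L)=(rL)^{-1/2}(r/L)^{1/(4\beta+2)},$$
our rate exceeds it by the factor $(r/L_0)^{1/(4\beta+2)}$, which equals one when $\log N\ge r$. These comparisons concern orders only. The constants have not been optimized, and we make no claim about numerical performance.

## 6 Proofs

### 6.1 Preliminary results

At one site, with $b=\log c(x)$, condition **(A.1)** reads
$$\big|e^t\,\mathbb P(Z>b+\gamma t)-1\big|\le Ae^{-\beta t},\qquad t\ge0.\tag{5}$$
In Lemmas 1 to 4 we assume $1\le L\le c_0r$. The constant $c_0\le1/2$ is chosen last, so that $p\le1/e$ and $a$ is as small as the proofs require. The other constants of these lemmas do not depend on $c_0$. All constants can be chosen uniformly for $\beta$ in a compact subset of $(0,\infty)$.

**Lemma 1.** *We have $\mathbb E(\tilde\gamma-\gamma)^2\le Ca^2$. Moreover, there is an event $\mathcal A$ depending only on the pilot sample, with $\mathbb P(\mathcal A^c)\le4e^{-L}$, on which*
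$$|\tilde z-b-\gamma\log(1/p)|\le Ca\qquad\text{and}\qquad|\tilde\gamma-\gamma|\le Ca.$$

**Proof.** For $\alpha\in\{p,p/e\}$, put $D_\alpha=(\widehat Q(\alpha)-b)/\gamma-\log(1/\alpha)$. Let $8Ae^\beta a\le t\le1$ and $z_\pm=b+\gamma(\log(1/\alpha)\pm t)$. By (5),
$$\mathbb P(Z>z_+)\le\alpha e^{-t}(1+t/8)\le\alpha(1-t/4),\qquad\mathbb P(Z>z_-)\ge\alpha e^t(1-t/8)\ge\alpha(1+t/4).$$
If $|D_\alpha|>t$, the frequency of $\{Z>z_+\}$ exceeds $\alpha$, or that of $\{Z>z_-\}$ is at most $\alpha$. Chernoff's bounds give
$$\mathbb P(|D_\alpha|>t)\le2e^{-crpt^2}=2e^{-cLt^2/a^2}.$$
Also $|\tilde\gamma-\gamma|\le C\min(1,|D_p|+|D_{p/e}|)$. Taking for $t$ a large multiple of $a$ gives the event $\mathcal A$. Integrating the tail bound gives the second moment. ■

The next lemma represents $f(\gamma)$ exactly and controls the truncation at degree $T$. Put $\varrho=e^{\min(\beta,1)/2}$.

**Lemma 2.** *There is $C_1\ge1$ such that the following holds on $\mathcal A$. The function $h$ is analytic near the disc $|\zeta|\le\varrho$, where $|h|\le C_1a$. On $\Gamma$, define*
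$$K=\sum_{j\ge1}\frac{h^j}{j(\zeta-1)^j},\qquad K_T=\sum_{j=1}^T\frac{[h^j]_T}{j(\zeta-1)^j}.$$
*Then $|K-K_T|\le C\varrho^{-T/2}$ on $\Gamma$, and every entire function $f$ satisfies*
$$f(\gamma)=f(\tilde\gamma)+\frac1{2\pi\mathbf i}\oint_\Gamma(f\circ\psi)'(\zeta)K(\zeta)\,d\zeta.\tag{6}$$

**Proof.** Write $\tilde z=b+\gamma(\log(1/p)+\xi)$, $\tau=\tilde\gamma/\gamma$ and $\zeta_0=e^{\tau-1}$. Then $\psi(\zeta_0)=\gamma$. On $\mathcal A$, the numbers $\xi$, $\tau-1$ and $\zeta_0-1$ are $O(a)$. By (5),
$$v_k=e^{-\xi}\zeta_0^{-k}(1+R_k),\qquad|R_k|\le Cae^{-\beta\tau k},\qquad k\ge1.\tag{7}$$
Hence
$$V(\zeta)=\frac{e^{-\xi}}{1-\zeta/\zeta_0}+U(\zeta),\qquad U(\zeta)=1-e^{-\xi}+e^{-\xi}\sum_{k\ge1}R_k(\zeta/\zeta_0)^k.$$
For small $a$ we have $e^{-\beta\tau}\varrho/\zeta_0\le\varrho^{-1/2}$. Thus $U$ is analytic near the disc $|\zeta|\le\varrho$ and is $O(a)$ on it. In the identity
$$\frac1{V(\zeta)}=\frac{1-\zeta/\zeta_0}{e^{-\xi}+(1-\zeta/\zeta_0)U(\zeta)},$$
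the denominator is $1+O(a)$. This proves the bound on $h$. It also shows that $1/V$ has exactly one zero in the disc, a simple zero at $\zeta_0$. Since $|\zeta_0-1|=|h(\zeta_0)|\le C_1a$, this zero lies inside $\Gamma$.

For small $a$, the circle $\Gamma$ lies in $|\zeta|\le\sqrt\varrho$, and $\psi$ is analytic on and inside it. On $\Gamma$ we have $|h/(\zeta-1)|\le1/2$, so $K=-\log F$ there, with
$$F=1-\frac h{\zeta-1}=\frac1{(1-\zeta)V}.$$
The function $F$ is $(\zeta-\zeta_0)/(\zeta-1)$ times an analytic function without zeros. For $g=f\circ\psi$, integration by parts and the residue theorem give
$$\frac1{2\pi\mathbf i}\oint_\Gamma g'K\,d\zeta=\frac1{2\pi\mathbf i}\oint_\Gamma g\,\frac{F'}F\,d\zeta=g(\zeta_0)-g(1),$$
which is (6).

By Cauchy's inequalities, $|h^j-[h^j]_T|\le(C_1a)^j\sum_{k>T}\varrho^{-k/2}$ on $\Gamma$. Since $h(0)=0$, we have $[h^j]_T=0$ for $j>T$. Dividing by $j(2C_1a)^j$ and summing over $j\ge1$ bounds $K-K_T$. ■

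Let $\mathbb E'$ denote expectation given the pilot sample.

**Lemma 3.** *There is $C_2>0$ such that, on $\mathcal A$, for every integer $1\le T\le L$ and every $\zeta\in\Gamma$,*
$$\mathbb E'\widehat K(\zeta)=K_T(\zeta)\qquad\text{and}\qquad\mathbb E'|\widehat K(\zeta)|^2\le e^{2C_2T}.$$

**Proof.** The blocks are independent, so $\mathbb E'(\widehat w_1\cdots\widehat w_l)=w^l$, coefficient by coefficient. Since $[w^l]_T=0$ for $l>T$, the first claim follows from (2).

Write $\|.\|_2$ for the conditional $L^2$ norm. The coefficient of $\zeta^k$ in $w$ is $v_k-v_{k-1}$. By (7), $v_k\le Ce^k$ and $|v_k-v_{k-1}|\le Cae^k$. A block has at least $r/(4L)$ observations, so its estimator of $v_k$ has variance at most
$$\frac{4Le^kv_k}{rp}\le Ca^2e^{2k}.$$
The coefficient of $\zeta^k$ in $\widehat w_l$ therefore has norm at most $C'ae^k$, and we may assume $C'a\le1$.

The coefficient of $\zeta^k$ in $\widehat w_1\cdots\widehat w_l$ is a sum of at most $2^k$ products of independent factors. Its norm is thus at most $(C'a)^l(2e)^k$. Since $|\zeta|\le2$ on $\Gamma$,
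$$\|\widehat H_j(\zeta)\|_2\le3^j\sum_{l=j}^T2^l(C'a)^l\sum_{k\le T}(4e)^k\le a^jC^T.$$
Divide by $j(2C_1a)^j$ and sum over $j\le T$. ■

We shall apply (3) and (6) to entire functions with values in a separable complex Banach space. Formula (6) extends to them by applying linear functionals. For every value of the pilot, $|\psi'|\le C$ and $|\psi-\tilde\gamma|\le C_3a$ on $\Gamma$, for some constant $C_3$. Put
$$M(f)=\sup\{\|f'(z)\|:\ |\operatorname{Im}z|\le C_3a\}.$$

**Lemma 4.** *There is $c_1>0$ such that*
$$\|\mathbb E\Lambda f-f(\gamma)\|\le Cae^{-c_1L}M(f),\qquad\mathbb E\|\Lambda f-f(\gamma)\|^2\le Ca^2e^{L/4}M(f)^2.$$

**Proof.** The choice of $T$ gives $B\le Ce^{L/8}$, and $\Gamma$ has length $O(a)$. Hence
$$\|\Lambda f-f(\gamma)\|\le(CaB+|\tilde\gamma-\gamma|)M(f),$$
and Lemma 1 gives the second inequality.

On $\mathcal A$, Lemmas 2 and 3 yield
$$\|\mathbb E'K^*-K\|_\Gamma\le\|K_T-K\|_\Gamma+B^{-1}\mathbb E'\|\widehat K\|_\Gamma^2\le C\varrho^{-T/2}+e^{-T}.$$
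Comparing (3) with (6), we see that $\mathcal A$ contributes at most $Cae^{-cL}M(f)$ to the bias. By the Cauchy–Schwarz inequality and the second moment bound, $\mathcal A^c$ contributes at most $Ce^{-L/2}ae^{L/8}M(f)$. ■

The last two lemmas serve for the lower bounds. The norm $\|\nu\|$ of a signed measure is the total mass of $|\nu|$. For an integer $J\ge1$, let $\pi_0$ and $\pi_1$ be the binomial $(J,1/2)$ law conditioned to be even and odd respectively.

**Lemma 5.** *There is $0<\eta\le(\gamma_+-\gamma_-)/2$ with the following property. Let $1\le L\le r$, $0<J\delta\le\eta a$ and $[\gamma_0,\gamma_0+J\delta]\subset I$. There are laws $P_0,\dots,P_J$ satisfying (5), where $P_j$ has index $\gamma_0+j\delta$, such that the mixtures $Q_k=\sum_j\pi_k(j)P_j^{\otimes r}$ satisfy*
$$\|Q_0-Q_1\|\le e^{L-2J}.$$

**Proof.** Put $t_*=\log(1/p)$ and $z_*=\gamma_0t_*$. Let $P^\theta$ be the law on $[0,\infty)$ with hazard rate $1/\gamma_0$ up to $z_*$ and $1/(\gamma_0(1+\theta))$ afterwards. Take $P_j=P^{\theta_j}$, where $\theta_j=j\delta/\gamma_0\le\eta a/\gamma_-$.

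To check (5) for $\theta=\theta_j$, let $\gamma=\gamma_0(1+\theta)$ and $b=z_*-\gamma t_*$. The left side of (5) vanishes for $t\ge t_*$. For $0\le t<t_*$, since $a=e^{-\beta t_*}$,
$$0\le\log\big(e^tP^\theta(Z>b+\gamma t)\big)=\min\{t,\theta(t_*-t)\}\le\frac\eta{\gamma_-\beta}e^{-\beta t}.$$
Thus (5) holds if $\eta$ is small.

Put $\vartheta=-\theta/(1+\theta)$. The density of $P^\theta$ with respect to $P^0$ equals $1$ up to $z_*$ and $(1+\vartheta)e^{-\vartheta(z-z_*)/\gamma_0}$ afterwards. It is analytic in $\theta$. For complex $|\theta|\le a/5$, we have $|\vartheta|\le a/4$, and its squared norm in $L^2(P^0)$ is
$$1+\frac{p|\vartheta|^2}{1+2\operatorname{Re}\vartheta}\le1+\frac{pa^2}8.$$
The product of $r$ such densities therefore has $L^1$ norm at most $e^{rpa^2/16}=e^{L/16}$. By Cauchy's formula, its $k$-th Taylor coefficient in $\theta$ has $L^1$ norm at most $e^{L/16}(5/a)^k$.

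Now $Q_0-Q_1=2^{1-J}\sum_j(-1)^j\binom JjP_j^{\otimes r}$, and this finite difference cancels the powers $\theta^k$ with $k<J$. Choose $\eta$ so that $q=5\eta/\gamma_-\le1/(4e^2)$. Then
$$\|Q_0-Q_1\|\le2e^{L/16}\sum_{k\ge J}q^k\le e^{L-2J}.\qquad■$$

If $N$ is very large, even this small difference can be detected. We remove it by adding a small proportion of other sites, using a signed form of de Finetti's theorem (see Kerns and Székely, 2006). We regard $\pi_k$ as a prior on $\{P_0,\dots,P_J\}$.

**Lemma 6.** *There is $C_5$ such that the following holds in Lemma 5 when $L=L_0$ and $J\ge C_5L$. There are priors $\Pi_0,\Pi_1$ on laws satisfying (5), with $\Pi_k\ge(1-e^{-L}/4)\pi_k$, for which $\|\mathbb Q_0-\mathbb Q_1\|\le e^{-L}$. Here $\mathbb Q_k$ is the law of all the data when the $N$ site distributions are drawn independently from $\Pi_k$.*

**Proof.** If $L=\log(e+N)$, take $\Pi_k=\pi_k$. Then $\|\mathbb Q_0-\mathbb Q_1\|\le Ne^{L-2J}\le e^{-L}$ provided that $C_5\ge2$.

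Suppose that $L=r$. Fix a large $z^\circ$, and let $\Xi$ be the image of $Q_0-Q_1$ when every coordinate $z$ is replaced by $\min(z,z^\circ)$. It is a symmetric signed measure on $[0,z^\circ]^r$, with total mass zero and $\|\Xi\|\le e^{r-2J}$.

For $y\in[0,z^\circ]^r$ and a nonempty set $\Sigma\subset\{1,\dots,r\}$, let $S_{y,\Sigma}$ be the empirical law of $(y_j)_{j\in\Sigma}$. By inclusion–exclusion, the symmetrization of the point mass at $y$ equals
$$\frac1{r!}\sum_\Sigma(-1)^{r-|\Sigma|}|\Sigma|^rS_{y,\Sigma}^{\otimes r}.\tag{8}$$
The absolute values of these coefficients sum to at most $(2e)^r$.

Let $P^\circ$ be the law of $z^\circ+\gamma_+(1+\mathcal E)$, with $\mathcal E$ standard exponential, and put $\lambda_0=\min(1/2,2^{-\beta}A)$. For a probability $S$ on $[0,z^\circ]$ and $0\le\lambda\le\lambda_0$, the law $(1-\lambda)P^\circ+\lambda S$ satisfies (5). Indeed, with $b=z^\circ+\gamma_+(1+\log(1-\lambda))$, it gives probability $\min(1-\lambda,e^{-t})$ to $\{Z>b+\gamma_+t\}$.

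The $r$-fold product of this law is a polynomial of degree at most $r$ in $\lambda$, equal to $S^{\otimes r}$ at $\lambda=1$. Lagrange interpolation writes $S^{\otimes r}$ as a linear combination of its values at $\lambda=j\lambda_0/r$, $0\le j\le r$. The absolute values of the coefficients sum to at most
$$\Big(\frac r{\lambda_0}\Big)^r\sum_{j=0}^r\frac1{j!(r-j)!}\le\Big(\frac{2e}{\lambda_0}\Big)^r.$$

Insert this in (8) and integrate with respect to $\Xi(dy)$. We obtain a signed measure $\nu$ on laws satisfying (5) such that
$$\Xi=\int P^{\otimes r}\,\nu(dP),\qquad\|\nu\|\le(4e^2/\lambda_0)^re^{r-2J}.$$
Its total mass is zero. Its positive and negative parts $\nu_+$ and $\nu_-$ thus have a common mass $\mu$, and $\mu\le e^{-r}/4$ if $C_5$ is large. Put
$$\Pi_0=\frac{\pi_0+\nu_-}{1+\mu},\qquad\Pi_1=\frac{\pi_1+\nu_+}{1+\mu}.$$
The two laws of the data at one site differ by $(Q_0-Q_1-\Xi)/(1+\mu)$. The norm of this measure tends to $0$ as $z^\circ\to\infty$. Choose $z^\circ$ so that it is at most $e^{-r}/N$. ■

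### 6.2 Proofs of the main results

If $c_0r<1$, all the upper bounds hold for a constant estimator, because $L_0\le r$ and $\varepsilon(L)\ge1/r$. In proving them we thus assume $c_0r\ge1$. Replacing $L_k$ by $\min(L_k,c_0r)$ changes $L_k$ and $\varepsilon(L_k)$ by factors of at most $1/c_0$.

**Proof of Theorem 1.** i) Take $L=\min(L_0,c_0r)$ and $f(z)=e^{\mathbf iuz}$. If $|u|\le\kappa/\varepsilon(L)$, then $aM(f)\le\kappa Le^{C_3\kappa L}$. Lemma 4 and the independence of the sites give
$$\mathbb E|\widehat\phi(u)-\phi(u)|\le C\kappa Le^{C_3\kappa L}\big(e^{-c_1L}+e^{L/8}N^{-1/2}\big).$$
Since $N\ge e^L/4$, this is at most $Ce^{-cL}$ for a small constant $\kappa$.

ii) Take $L=L_0$, $J=\lceil C_5L\rceil$, $\gamma_0=\gamma_-$ and $\delta=\pi/|u|$. If $|u|\ge C/\varepsilon(L)$ with $C$ large, then $J\delta\le\eta a$ and Lemma 6 applies. Put $\omega=e^{\mathbf iu\gamma_0}$, and let $\mathbb E_k$ denote expectation under the prior $\Pi_k$.

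Under $\pi_k$ we have $e^{\mathbf iu\gamma}=(-1)^k\omega$. Therefore $\mathbb E_k|\phi(u)-(-1)^k\omega|\le e^{-L}/2$. Every estimator satisfies $|\check\phi-\omega|+|\check\phi+\omega|\ge2$, so
$$\frac12\sum_{k=0}^1\mathbb E_k|\check\phi-\phi(u)|\ge1-\frac12\|\mathbb Q_0-\mathbb Q_1\|-\frac{e^{-L}}2\ge1-e^{-L}.\qquad■$$

**Proof of Theorem 2.** *Upper bound.* Let $1\le L\le c_0r$, $\sigma=C_4\varepsilon(L)$ and $f(z)=\Phi((\cdot-z)/\sigma)$. We view $f$ as an entire function with values in $L^q(I)$, for $q=1,2$. From $|\Phi'(z)|\le Ce^{|\operatorname{Im}z|}/(1+|\operatorname{Re}z|^4)$ we get
$$M(f)\le C\sigma^{1/q-1}e^{C_3L/C_4}.$$
Choose $C_4$ so that $C_3/C_4\le\min(c_1/2,1/8)$.

The $L^1$ distance between $f(\gamma)$ and the distribution function of $\delta_\gamma$ is at most $C\sigma$. By Lemma 4 with $q=1$,
$$\|\mathbb E\widetilde G-G\|_{L^1(I)}\le C\sigma+Cae^{-c_1L/2}\le C_6\varepsilon(L).$$
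Put $X=\|\widetilde G-\mathbb E\widetilde G\|_{L^1(I)}$. We bound $X$ by a multiple of the $L^2(I)$ norm, and use independence and Lemma 4 with $q=2$. This gives
$$\|\widetilde G-G\|_{L^1(I)}\le C_6\varepsilon(L)+X,\qquad\mathbb EX\le C\big(aLe^{L/2}/N\big)^{1/2}.\tag{9}$$

Suppose that $N\varepsilon(1)\ge1$, and take $L=\min(L_1,c_0r)$. Then $e^L\le4N\varepsilon(1)\le4Na$, so that
$$\mathbb EX\le CaL^{1/2}e^{-L/4}\le C\varepsilon(L).$$
Passing from $\widetilde G$ to $\widehat G$ at most doubles the error.

If $N\varepsilon(1)<1$, then $L_1\le2$. By Lemma 1 with $L=1$, the histogram of the pilots has risk at most $C\varepsilon(1)\le2C\varepsilon(L_1)$.

*Lower bound.* If $L_1=r$, then $L_0=r$. The characteristic functions of $\check G$ and $G$ differ at $u$ by at most $|u|W_1(\check G,G)$. The bound thus follows from Theorem 1 ii).

Otherwise, take $L=L_1=\log(e+N\varepsilon(1))$ and put
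$$J=\lceil2L\rceil,\qquad\delta=\eta a/J,\qquad m=\min(N,\lceil1/a\rceil),\qquad N_1=\lfloor N/m\rfloor.$$
Then $N_1\le\max(1,Na)\le e^{2L}$ and $mN_1\ge N/2$. Since $m\eta a\le2\eta$, the interval $I$ contains $m$ consecutive intervals $I_1,\dots,I_m$ of length $\eta a$.

We use Assouad's method. Assign $N_1$ sites to each interval, and give any remaining sites a Pareto law with index $\gamma_+$. Draw independent fair bits $k_1,\dots,k_m$. Given these, draw the laws of the sites in group $l$ independently from $\pi_{k_l}$, using Lemma 5 with $\gamma_0$ equal to the left endpoint of $I_l$. Changing one bit changes the law of the data by at most $N_1e^{L-2J}\le1$ in norm. Every estimator of $k_l$ therefore errs with probability at least $1/4$.

In the interior of $I_l$ we have $G=(N_1/N)(l-1+G_l)$, where $G_l$ is the empirical distribution function of the indices in group $l$. These indices lie on the even nodes if $k_l=0$ and on the odd nodes if $k_l=1$. Nodes of opposite parities are at least $\delta$ apart. The two sets of possible restrictions of $G$ to $I_l$ are thus at distance at least $\delta N_1/N$ in $L^1(I_l)$.

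Estimate $k_l$ by choosing the set nearer to $\check G$. An error implies $\|\check G-G\|_{L^1(I_l)}\ge\delta N_1/(2N)$. Summing over $l$, the Bayes risk is at least
$$\frac m4\cdot\frac{\delta N_1}{2N}\ge\frac\delta{16}\ge c\,\varepsilon(L_1).\qquad■$$

**Proof of Corollary 1.** We use a selection rule in the manner of Goldenshluger and Lepski (2011). Fix $0<\kappa\le c_0$ with $\kappa/4<1/2-\beta_2/(2\beta_2+1)$, and take $L=\max(1,\kappa L_0)$.

Consider the grid $\beta^{(k)}=\beta_1+k/\log(er)$, $k\ge0$, within $[\beta_1,\beta_2]$. Let $\widetilde G_k$, $\varepsilon_k$ and $X_k$ be the quantities in (9) for $\beta^{(k)}$. The sequence $\varepsilon_k$ is nonincreasing. Let $k^*$ be the largest $k$ with $\beta^{(k)}\le\beta$. Then $\varepsilon_{k^*}$ has the order stated in the corollary.

The classes are nested, so (9) holds for every $k\le k^*$. It gives $\mathbb EX_k\le CL^{1/2}N^{\kappa/4-1/2}$. Since $N\ge r$, the grid has $O(\log(eN))$ points and $\varepsilon_{k^*}\ge N^{-\beta_2/(2\beta_2+1)}/L$. By the choice of $\kappa$, the variable $X^*=\max_{k\le k^*}X_k$ satisfies $\mathbb EX^*\le C\varepsilon_{k^*}$.

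Let $\hat k$ minimize $D_k+2C_6\varepsilon_k$, where
$$D_k=\max_{l\le k}\big(\|\widetilde G_k-\widetilde G_l\|_{L^1(I)}-2C_6\varepsilon_l\big)_+.$$
By (9), $D_{k^*}\le2X^*$. The distance between $\widetilde G_{\hat k}$ and $\widetilde G_{k^*}$ is at most $D_{\hat k}+2C_6\varepsilon_{k^*}$ if $\hat k\ge k^*$, and at most $D_{k^*}+2C_6\varepsilon_{\hat k}$ otherwise. By the definition of $\hat k$, both bounds are at most $2D_{k^*}+4C_6\varepsilon_{k^*}$. Hence
$$\|\widetilde G_{\hat k}-G\|_{L^1(I)}\le5C_6\varepsilon_{k^*}+5X^*.$$
Take for $\check G$ a probability on $I$ nearest to $\widetilde G_{\hat k}$. ■

**Proof of Corollary 2.** Write $\varepsilon=\varepsilon(L_0)$. The lower bound follows from Theorem 1 ii) at $u=C/\varepsilon\ge1$, with the test functions $u^{-s}\cos(uz)$ and $u^{-s}\sin(uz)$.

For the upper bound, extend the restriction to $I$ of each test function to a function with a fixed period, whose derivatives up to order $s$ are bounded by a constant. By Jackson's theorem, this extension is uniformly within $C\varepsilon^s$ of a trigonometric polynomial with frequencies $|u_k|\le c/\varepsilon$. There are at most $C/\varepsilon$ such frequencies, and the coefficients are bounded.

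Let $\check G$ minimize $\sum_k|\widehat\phi(u_k)-\int e^{\mathbf iu_kz}\,dG'(z)|$ over the probabilities $G'$ on $I$. By Theorem 1 i),
$$\mathbb E\,d_s(\check G,G)\le C\varepsilon^s+C\sum_k\mathbb E|\widehat\phi(u_k)-\phi(u_k)|\le C\varepsilon^s+C\varepsilon^{-1}e^{-cL_0}.$$
If $N\ge r^{C_s}$ with $C_s$ large, then $e^{-cL_0}\le Cr^{-s-1}\le C\varepsilon^{s+1}$. ■

**Proof of Proposition 1.** Apply Lemma 5 with $L=J=1$, $\gamma_0=\gamma_-$ and $\delta=\eta\varepsilon(1)$. Then $\|P_0^{\otimes r}-P_1^{\otimes r}\|\le1$. For every $i$, it follows that
$$\mathbb E_{P_0}|\check\gamma_i-\gamma_0|+\mathbb E_{P_1}|\check\gamma_i-\gamma_0-\delta|\ge\delta/2.$$
Give all sites the same law, either $P_0$ or $P_1$, and let $\gamma$ be its index. Then $W_1(\check H,G)=N^{-1}\sum_i|\check\gamma_i-\gamma|$, whose expectation is at least $\delta/4$ for one of the two laws.

A small multiple of $(z-\gamma)^2$ agrees on $I$ with a test function for $d_s$. For these two models we thus have $d_s(\check H,G)\ge c_sW_1(\check H,G)^2$, and Jensen's inequality gives the second bound. ■
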